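# Description Logics with Recursive Refinement: A Dichotomy for Refinement Schemes

Claude

*Autonomous unpublished manuscript*

## Abstract

Description logics (DLs) with abstraction and refinement fix the number of abstraction levels in advance, although many objects decompose to unbounded depth. We let refinement be recursive. A *refinement scheme* is a finite set of concept and role refinements, of a restricted form, that generates multi-level structures from a single object. We classify all schemes. Over the structures generated by a fixed scheme, satisfiability in $\mathcal{ALCHIQ}$ with abstraction and refinement is in ExpTime if the connected components of the levels have bounded size, and undecidable otherwise. The decidable schemes are exactly those of bounded treewidth. The dichotomy also holds over finite structures, and it needs no number restrictions when the degree is bounded.

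## 1 Introduction

Many things that ontologies describe are built from smaller things of the same kind. A task consists of subtasks, an assembly of subassemblies, and a bronchus divides into smaller bronchi. Lutz and Schulze (2023) extended DLs with operators that refine an object into an *ensemble* of objects on a finer level, and an edge into edges between ensembles. Each of their statements names the two levels that it connects, so an ontology speaks about a fixed finite number of levels. This paper asks which refinements can be iterated without such a limit while keeping reasoning decidable.

We drop the level names and apply every statement between all consecutive levels. For example,

$$
\begin{aligned}
\mathsf{Task}(x_1)\wedge\mathsf{Task}(x_2)\wedge\mathsf{next}(x_1,x_2)\ &\underline{\mathsf{refines}}\ \mathsf{Task}\\
\mathsf{next}(x_2,y_1)\ &\underline{\mathsf{refines}}\ \mathsf{Task}(x)\wedge\mathsf{next}(x,y)\wedge\mathsf{Task}(y)
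\end{aligned}
$$

say that a task splits in two, and that its second half is followed by the first half of the next task. Such a *scheme* generates a structure, level by level, from one object. An ontology then constrains the generated structures. We fix the scheme and take the ontology as the input, so that each scheme has its own satisfiability problem. Lutz and Schulze iterate a doubling refinement $n$ times to prove 2ExpTime-hardness, and one should thus expect some of these problems to be undecidable. The question is where the border lies.

Our main result locates it. Call a scheme *bounded* if the connected components of the levels that it generates have bounded size. For bounded schemes, satisfiability is in ExpTime and even monadic second-order logic (MSO) is decidable. For *every* other scheme, satisfiability is undecidable. This holds already for *plain* ontologies, which consist of concept inclusions and of refinements that only pass concepts from an object to its parts.

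The difficulty is that an unbounded scheme need not generate anything that a DL can recognize as a grid. Components may grow at an irregular rate, wrap around each other, or fall apart. For schemes of bounded degree, we therefore store a configuration as the *average* of labels spread over a component, which does not depend on where the labels sit. We allow a rounding error in one component per level. A component that breaks away must compute exactly, and a counter forces the error in the remaining component to become negligible.

| Structures | Ontologies | In ExpTime if the following holds, else undecidable |
|---|---|---|
| generated | all, or only plain | components are bounded |
| generated, of bounded degree | plain $\mathcal{ALCI}$ | components are bounded |
| generated and finite | all, or only plain | components of finite structures are bounded |
| open | plain $\mathcal{ALCI}$ | there is no role cycle |

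*Figure 1: Satisfiability over a fixed scheme.*

We then vary the setting; Figure 1 collects the classifications. Restricting to finite structures preserves the dichotomy, while removing number restrictions can make an unbounded scheme decidable. If models may contain objects and edges that were not generated, as in the open-world semantics of Lutz and Schulze, then every cycle of role refinements causes undecidability. This is our reason for working with generated structures. Finally, boundedness is itself undecidable, so no decidable condition captures exactly the decidable schemes.

The longer proofs are deferred to the appendix.

**Related Work.** Abstraction and refinement have been studied for $\mathcal{ALCHI}$ and for the $\mathcal{EL}$ family with finitely many levels (Lutz and Schulze 2023; 2024). We take the statements and the use of mosaics from that work. Our generated structures resemble the combinatorial subdivision rules of Rushton (2015). That decidability of MSO goes together with tree-likeness is a classical theme (Muller and Schupp 1985; Seese 1991), and the corresponding part of our theorem uses standard arguments. The new part is that DL constraints, which are much weaker, already reach the same border. Ballier and Stein (2018) formulated an analogous conjecture for tilings of Cayley graphs.

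Encoding orbits of piecewise affine maps by averages and carries is due to Kari (2007). Aubrun, Barbieri, and Moutot (2019) build on his result for orbit graphs of substitutions. The closest result to ours is Theorem 3.1 of Bartholdi (2023), from which we take the use of flows. It proves tiling undecidable on towers of infinite, connected, amenable graphs of bounded degree in which all vertices have the same number of children. Our levels are finite, and we assume neither connectedness, nor uniform branching, nor bounded degree. Barbieri and Sablik (2016) and Bartholdi (2020) give partial classifications for tilings of self-similar graphs. There the tiles cannot follow edges between levels, which makes the problem a different one.

## 2 Preliminaries

**Base DLs.** A *role* is a role name $r$ or its inverse $r^-$. $\mathcal{ALCI}$-concepts are built from concept names using Boolean operators, $\exists R.C$ and $\forall R.C$. $\mathcal{ALCIQ}$ adds number restrictions $(\leq n\,R.C)$. A *concept inclusion (CI)* has the form $C\sqsubseteq C'$, and a *role inclusion (RI)*, indicated by the letter $\mathcal H$, has the form $R\sqsubseteq R'$. For the semantics, see Baader et al. (2017).

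**Conjunctive Queries.** A *conjunctive query (CQ)* $q(\bar x)$ is a conjunction of concept atoms $C(x)$ and role atoms $r(x,y)$ over the variables $\bar x$. There are no quantified variables, and atoms $\top(x)$ are left implicit. We write $q(\mathcal I)$ for the set of tuples that satisfy $q$ in the interpretation $\mathcal I$. A CQ is *connected* if its role atoms connect all its variables.

## 3 DLs with Recursive Refinement

A *multi-level interpretation* consists of interpretations $\mathcal I_0,\mathcal I_1,\dots$ with disjoint domains $\Delta_0,\Delta_1,\dots$ and a partial function $\rho$. All domains except $\Delta_0$ may be empty. The function $\rho$ maps objects of $\Delta_n$ to non-empty tuples over $\Delta_{n+1}$, and each object occurs in $\rho(u)$ for at most one $u$. Besides CIs and RIs, which must hold in every $\mathcal I_n$, there are four kinds of statements. They require the following for all $n$:

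- A *concept refinement* $q(\bar x)\ \underline{\mathsf{refines}}\ C$: if $u\in C^{\mathcal I_n}$, then $\rho(u)$ is defined and belongs to $q(\mathcal I_{n+1})$.
- A *role refinement* $q(\bar x,\bar y)\ \underline{\mathsf{refines}}\ C(x)\wedge R(x,y)\wedge C'(y)$: if $(u,v)$ satisfies the right-hand side in $\mathcal I_n$, then $(\rho(u),\rho(v))$ is defined and belongs to $q(\mathcal I_{n+1})$.
- A *concept abstraction* $C\ \underline{\mathsf{abstracts}}\ q(\bar x)$: each tuple in $q(\mathcal I_{n+1})$ is $\rho(u)$ for some $u\in C^{\mathcal I_n}$.
- A *role abstraction* $R\ \underline{\mathsf{abstracts}}\ q(\bar x,\bar y)$: each pair of tuples in $q(\mathcal I_{n+1})$ is $(\rho(u),\rho(v))$ for some $(u,v)\in R^{\mathcal I_n}$.

CQs in abstractions must be connected. An *ontology* is a finite set of CIs, RIs and such statements, using $\mathcal{ALCIQ}$-concepts. It is *plain* if it contains only CIs and concept refinements without role atoms.

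A *scheme* $\mathcal S$ consists of a finite set $\Sigma$ of concept names, called *sorts*, a start sort, and finitely many refinements of the following forms.

- Each sort $A$ has at most one concept refinement $q_A(x_1,\dots,x_{k_A})\ \underline{\mathsf{refines}}\ A$. We call $k_A$ the *arity* of $A$, and put $k_A=0$ if there is no such refinement. The CQ $q_A$ consists of role atoms and, for each $i$, one atom $(B_1\sqcup\dots\sqcup B_l)(x_i)$ with $l\geq1$. The sorts $B_1,\dots,B_l$ are *admitted* at position $i$.
- Role refinements have a right-hand side $A(x)\wedge r(x,y)\wedge B(y)$ with $A,B$ sorts of positive arity, $|\bar x|=k_A$ and $|\bar y|=k_B$. Their CQ consists of role atoms that have one variable in $\bar x$ and one in $\bar y$.

An *$\mathcal S$-structure* is a multi-level interpretation generated as follows. Level $0$ has no edges and one object, the *root*, which has the start sort. For every $u\in\Delta_n$ of sort $A$, level $n+1$ has $k_A$ fresh objects $u1,\dots,uk_A$, the *children* of $u$. They form $\rho(u)$ if $k_A>0$. Each child receives exactly one sort, chosen among those admitted at its position. The edges of level $n+1$ are exactly those demanded by the refinements in $\mathcal S$. Concept names other than sorts are interpreted arbitrarily. We write $\pi(u)$ for the parent of $u$.

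*Satisfiability over $\mathcal S$* is the problem to decide, given an ontology $\mathcal O$ and a concept $C_0$, whether some $\mathcal S$-structure satisfies $\mathcal O$ and has its root in $C_0$. We call such a structure a *model*. Thus the scheme creates objects and edges, while the ontology constrains them, including the choice of sorts.

Two distinct objects are *adjacent*, or *neighbors*, if a role edge joins them in either direction. Connected sets and *components* refer to this relation and so lie within one level. A scheme $\mathcal S$ is *bounded* if there is a common bound on the size of components in all $\mathcal S$-structures. It has *bounded degree* if there is such a bound on the number of neighbors.

**Example 1.** The scheme from the introduction is unbounded, since level $n$ is a path with $2^n$ objects. For a bounded scheme, let the start sort $\mathsf{Lung}$ refine into an $\mathsf{Artery}$ that runs $\mathsf{along}$ a $\mathsf{Bronchus}$. Let a bronchus have two children in $\mathsf{Bronchus}\sqcup\mathsf{Alveolus}$ and an artery two children in $\mathsf{Artery}\sqcup\mathsf{Capillary}$, and add

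$$\mathsf{along}(x_1,y_1)\wedge\mathsf{along}(x_2,y_2)\ \underline{\mathsf{refines}}\ \mathsf{Artery}(x)\wedge\mathsf{along}(x,y)\wedge\mathsf{Bronchus}(y).$$

The role is refined to unbounded depth, but components have at most two objects. An ontology may now demand, for instance, $\mathsf{Alveolus}\sqsubseteq\exists\mathsf{along}^-.\mathsf{Capillary}$.

For treewidth and MSO, we view an $\mathcal S$-structure as a relational structure with the sorts, the roles of $\mathcal S$, and the $i$-th child relations. Our main result is the following.

**Theorem 1.** *For every scheme $\mathcal S$, the following are equivalent:*

1. *$\mathcal S$ is bounded;*
2. *the $\mathcal S$-structures have bounded treewidth;*
3. *satisfiability of MSO sentences in $\mathcal S$-structures is decidable;*
4. *satisfiability over $\mathcal S$ is in ExpTime;*
5. *satisfiability over $\mathcal S$ is decidable for plain ontologies.*

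*If $\mathcal S$ has bounded degree, then Point 5 can be restricted to $\mathcal{ALCI}$.*

Point 4 implies Point 5. So does Point 3, since plain ontologies translate into MSO. Section 4 derives Points 2–4 from Point 1, and Section 5 shows that Points 2 and 5 fail for unbounded schemes.

We use three immediate properties of $\mathcal S$-structures.

- *Finiteness.* Every level is finite.
- *Projection.* Parents of adjacent objects are equal or adjacent. Hence $\pi$ maps connected sets to connected sets, and the children of a component form a union of components, its *child components*.
- *Locality.* The edges among the children of a set $X\subseteq\Delta_n$ are determined by the sorts and edges within $X$. The sorts of the children can be chosen independently of each other.

## 4 Upper Bounds

**Theorem 2.** *If $\mathcal S$ is bounded, then Points 2–4 of Theorem 1 hold.*

Let $k$ bound the size of components and let $m$ be the largest arity. The components of an $\mathcal S$-structure form a tree. Assigning to each component the bag that consists of its objects and their children gives a tree decomposition with bags of size at most $k+km$.

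For MSO, enumerate the objects of each component. Label the component with its sorts and edges and, for each object, with its position and the index of its parent. This encodes $\mathcal S$-structures as trees of bounded branching over a finite alphabet. Being an encoding is a condition on each node and its children, and a set of objects is a $k$-tuple of sets of nodes. Point 3 thus follows from the decidability of MSO on trees (Rabin 1969).

For Point 4, let $\mathcal O$ and $C_0$ be given. A *mosaic* is a connected interpretation of the symbols in $\mathcal S$, $\mathcal O$ and $C_0$ that has at most $k$ objects and satisfies the CIs and RIs of $\mathcal O$. Each object must have exactly one sort, and only roles of $\mathcal S$ may be non-empty. A mosaic $M$ is *good* in a set $\mathcal M$ of mosaics if one generation step, applied to $M$, can yield a next level $\mathcal J$ such that

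1. the pair $M,\mathcal J$ satisfies all refinements and abstractions in $\mathcal O$, and
2. every component of $\mathcal J$ is isomorphic to a member of $\mathcal M$.

Starting from all mosaics, delete those that are not good until a fixed point $\mathcal M^*$ is reached.

**Lemma 1.** *There is a model iff $\mathcal M^*$ contains a mosaic that has no edges and a single object, which has the start sort and satisfies $C_0$.*

*Proof.* The truth of a concept at an object depends only on its component. A match of a connected CQ lies in one component, and so do the parents of the matched objects. Hence $\mathcal O$ holds in an $\mathcal S$-structure iff it holds for each component together with its children. It follows that the components of a model are never deleted. Conversely, start from the given mosaic and repeatedly attach a witness $\mathcal J$ to each component. The result is a model. ∎

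Since $k$ and $m$ are constants, there are exponentially many mosaics and candidates $\mathcal J$. A CQ with $j$ variables has at most $(km)^j$ possible matches in $\mathcal J$. The procedure therefore runs in exponential time.

## 5 Undecidability

### 5.1 Basic Observations

Unboundedness only provides large components in unrelated structures. We first arrange them in one structure. A *trunk* is a sequence of non-empty connected sets $X_n\subseteq\Delta_n$, $n\geq0$, with $\pi(X_{n+1})=X_n$. The sizes $|X_n|$ are non-decreasing. The *pattern* of a set is the isomorphism type of the sorts and edges within it.

**Lemma 2.** *Let $\mathcal S$ be unbounded.*

1. *Some $\mathcal S$-structure has a trunk whose sets have pairwise distinct patterns. In particular, $|X_n|\to\infty$.*
2. *If $\mathcal S$ has unbounded degree, then there are $p\geq1$, an $\mathcal S$-structure with a trunk, and objects $h_n\in X_n$ such that, for all $n$: $\pi(h_{n+1})=h_n$, $h_n$ is adjacent to all other objects of $X_n$, and $|X_n|>\lfloor n/p\rfloor$.*

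This already shows that unbounded schemes have unbounded treewidth. If $|X_n|\geq j$, there are $j$ disjoint descending paths through $X_n,\dots,X_{n+j-1}$. The unions of one such path and one of these sets are connected and pairwise intersecting. In any tree decomposition, some bag therefore meets all of them, and this takes at least $j$ objects.

We describe ontologies by giving each object a *label* from a finite set, represented by concept names. A plain ontology can impose any condition that relates the label of an object, the labels of its children, and the concepts true at the object. To see this, take a fresh concept name $E$ for every sort $A$ of positive arity and every tuple of labels $\lambda_1,\dots,\lambda_{k_A}$. Add $\bigwedge_i\lambda_i(x_i)\ \underline{\mathsf{refines}}\ E$, and require every object of sort $A$ to satisfy one of these names. The condition is then a CI. Conditions on the root go into $C_0$.

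All reductions in this section use a concept name $\mathsf{Ld}$ for *leaders*:

**(L)** The root is a leader. A leader has exactly one child that is a leader, and other objects have none.

Each level $n$ then has exactly one leader $\ell_n$.

### 5.2 Unbounded Degree

**Theorem 3.** *If $\mathcal S$ has unbounded degree, then satisfiability over $\mathcal S$ is undecidable for plain ontologies.*

We reduce from non-halting of deterministic two-counter machines started with zero counters (Minsky 1967). An instruction increments a counter, jumps, or halts, or it tests a counter for zero and decrements it if the test fails. We may assume that the machine empties its counters before halting. By inserting jumps, we may also assume that step $n$ changes a counter only if $n$ is a positive multiple of the number $p$ from Lemma 2.

Below, $R$ ranges over the role names of $\mathcal S$ and their inverses. We impose (L) and the following conditions.

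**(S1)** Every object has vectors $\mathrm{in}(u),\mathrm{out}(u)\in\{0,1\}^2$. The root has $\mathrm{in}=0$, and $\mathrm{out}(u)$ is the sum of $\mathrm{in}$ over the children of $u$.

**(S2)** A leader carries a non-halting state, which at the root is the initial state. It chooses a branch of the state's instruction, with effect $\delta\in\mathbb Z^2$ on the counters. The next leader carries the resulting state.

**(S3)** Let $I_j$ hold where $\mathrm{in}(u)_j=1$. We require $I_j\sqsubseteq\bigsqcup_R\exists R.\mathsf{Ld}$. A leader that chooses the zero branch for counter $j$ satisfies $\forall R.\neg I_j$ for all $R$.

**(S4)** Let $\mathsf{Ch}$ hold where $\mathrm{out}\neq\mathrm{in}$, and $\mathsf{Ch}_\delta$ where $\mathrm{out}-\mathrm{in}=\delta$. A leader satisfies exactly one concept name $W_R$, and
$$\mathsf{Ch}\sqsubseteq\textstyle\bigsqcup_R\exists R^-.(\mathsf{Ld}\sqcap W_R).$$
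A leader in $W_R$ satisfies $\forall R.\neg\mathsf{Ch}$ if $\delta=0$, and $\exists R.\mathsf{Ch}_\delta\sqcap(\leq1\,R.\mathsf{Ch})$ otherwise.

**Lemma 3.** *There is a model iff the machine does not halt.*

*Proof.* In a model, let $c_n$ be the sum of $\mathrm{in}$ over $\Delta_n$. By (S4), all objects of level $n$ in $\mathsf{Ch}$ are $R$-successors of $\ell_n$, for the role $R$ that it has chosen. Hence $c_0=0$ and $c_{n+1}=c_n+\delta$. A zero branch is taken only at value zero by (S3), and a decrement only at a positive value since $c_{n+1}\geq0$. So the leaders follow the run of the machine, which never halts.

Conversely, take the trunk from Point 2 of Lemma 2 and put $\ell_n=h_n$. Represent each counter by that many objects of $X_n\setminus\{h_n\}$, each of which passes its unit to a child in $X_{n+1}$. After step $n$, the counters are at most $\lfloor n/p\rfloor\leq|X_n|-1$, so there is room for every increment. All objects used are adjacent to $h_n$, and thus (S3) and (S4) can be satisfied. ∎

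### 5.3 Bounded Degree

**Theorem 4.** *If $\mathcal S$ is unbounded and has bounded degree, then satisfiability over $\mathcal S$ is undecidable for plain $\mathcal{ALCI}$-ontologies.*

Now no single object sees all the data. Let $D$ bound the degree, and let $N[u]$ consist of $u$ and its neighbors. We first enable objects to tell their neighbors apart.

**Lemma 4.** *A plain $\mathcal{ALCI}$-ontology can enforce a coloring with $D^2+1$ colors that is injective on every $N[u]$. Every $\mathcal S$-structure becomes a model of it under a suitable interpretation of the fresh concept names.*

From now on, $u$ can point to a member of $N[u]$ by storing its color, and can read that member's label. Every object also stores the color of its parent. If $v'\in N[u']$, then $\pi(v')\in N[\pi(u')]$, so the color stored at $v'$ identifies $\pi(v')$ within $N[\pi(u')]$.

The simulation needs more and more space, and the trunk supplies it at irregular times. We let a bit announce these times and must prevent a model from postponing the announcement forever.

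**Lemma 5.** *There is a plain $\mathcal{ALCI}$-ontology that includes (L) and the coloring, and gives each object a bit $\tau(u)$ on which adjacent objects agree, such that:*

1. *in every model, $\tau(\ell_n)=1$ for infinitely many $n$;*
2. *the structure from Point 1 of Lemma 2 can be made a model in which $\ell_n\in X_n$ and, for all $u\in\Delta_n$, we have $\tau(u)=1$ iff $|X_{n+1}|>|X_n|$.*

The idea is that the trunk is rigid for as long as it does not grow. During that time it can host a counter that is forbidden to overflow.

We reduce from the following problem. The input consists of disjoint closed unit squares $U_1,\dots,U_s\subseteq\mathbb R^2$ with integer corners, and affine maps $f_1,\dots,f_s$ with rational coefficients. They define a map $f$ on $U=\bigcup_iU_i$ that agrees with $f_i$ on $U_i$. A point is *immortal* if it and all its iterates lie in $U$. It is undecidable whether an immortal point exists (Kari 2007, based on Hooper 1966).

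Let $F_i$ be the linear map on $\mathbb R^3$ with $F_i(1,z)=(1,f_i(z))$. Let $d$ be a common denominator of the entries of all $F_i$. Using the maximum norm, let the integer $c\geq1$ bound the norms of the points of $U$ and the operator norms of the $F_i$. Put

$$V=\{v\in\tfrac1d\mathbb Z^3 : \|v\|\leq5c\}.$$

We add the following conditions to the ontology of Lemma 5.

**(A1)** Every object has an index $\iota(u)\in\{1,\dots,s\}$, on which adjacent objects agree.

**(A2)** Every object has a vector $\mathrm{in}(u)$, which is either $0$ or $(1,z)$ with $z$ a corner of $U_{\iota(u)}$. We write $\mathrm{out}(u)$ for the sum of $\mathrm{in}$ over the children of $u$.

**(A3)** Every object has an *error* $e(u)\in V$. For a leader, its first coordinate is $\tau(u)$. For all other objects, $e(u)=0$.

**(A4)** For each neighbor $v$, the object $u$ stores a *flow* $\varphi(v,u)\in V$. We require $\varphi(v,u)=-\varphi(u,v)$ and

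$$\mathrm{out}(u)-F_{\iota(u)}\,\mathrm{in}(u)=e(u)+\sum_{v\text{ adjacent to }u}\varphi(v,u).$$

A component represents the average of the corners stored in it. The flows cancel within a component, so (A4) applies $f$ to this average, up to the error. The first coordinate counts the stored corners, and a new one appears whenever the leader has $\tau=1$.

**Lemma 6.** *There is a model iff $f$ has an immortal point.*

Theorem 4 follows, and with it Theorem 1.

## 6 Variations

### 6.1 Finite Structures

In many applications, refinement should eventually stop. *Finite satisfiability* asks for a model with finitely many objects.

**Theorem 5.** *Finite satisfiability over $\mathcal S$ is in ExpTime if the components of finite $\mathcal S$-structures have bounded size. Otherwise it is undecidable for plain ontologies, and already for plain $\mathcal{ALCI}$-ontologies if these structures have bounded degree.*

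### 6.2 Number Restrictions

Theorem 3 does not hold without number restrictions.

**Proposition 1.** *There is an unbounded scheme over which satisfiability is decidable for plain $\mathcal{ALCI}$-ontologies.*

*Proof.* Take one sort of arity two. Its concept refinement has all four atoms $r(x_i,x_j)$, and the refinement of $r$ has all four atoms $r(x_i,y_j)$. Then $r$ is the universal relation on every level $n\geq1$.

Describe such a level by the vector that counts the objects with each combination of concept names from the input. The truth of a concept at an object depends only on its concept names and on the support of this vector. Write $v\to w$ if $v$ and $w$ describe consecutive levels that satisfy the ontology. Write $v\preceq v'$ if $v\leq v'$ and the supports are equal.

If $v\to w$ and $v\preceq v'$, then $v'\to w'$ for some $w'\succeq w$, because additional objects can imitate existing ones. We now argue as for well-structured transition systems (Finkel and Schnoebelen 2001). By Dickson's lemma and this monotonicity, an infinite run exists iff some finite run has positions $i<j$ with $v_i\preceq v_j$. By König's lemma, only finitely many runs from the possible first levels have no such positions. Exhaustive search therefore terminates. ∎

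### 6.3 Open Semantics

An *open model* of $\mathcal S$ is any multi-level interpretation that satisfies the refinements in $\mathcal S$, gives every object exactly one sort, and leaves $\rho$ undefined at arity zero. *Open satisfiability* asks for an open model that satisfies $\mathcal O$ and has an instance of $C_0$ on level $0$.

Consider triples $(A,R,B)$ of two sorts and a role. Suppose that the role refinements turn an $R$-edge from an $A$-object $u$ to a $B$-object $v$ into an $R'$-edge from $ui$ to $vj$. We then draw an arc from $(A,R,B)$ to $(A',R',B')$ for all sorts $A'$ and $B'$ admitted at these positions. A *role cycle* is a cycle in this graph.

**Theorem 6.** *For plain $\mathcal{ALCI}$-ontologies, open satisfiability over $\mathcal S$ is in ExpTime if $\mathcal S$ has no role cycle, and undecidable otherwise.*

Both schemes of Example 1 are thus undecidable under this semantics. The cause is the same as for temporal DLs with rigid roles (see Lutz, Wolter, and Zakharyaschev 2008).

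### 6.4 Recognizing Bounded Schemes

**Theorem 7.** *It is undecidable whether a given scheme is bounded, even for schemes of degree at most two.*

*Proof.* It is undecidable whether a set of Wang tiles tiles $\mathbb N^2$, or equivalently, arbitrarily large squares (Berger 1966). We may assume that some tile fits above every tile. The sorts are the tiles and a start sort $G$. A tile has arity one and admits the tiles that fit above it. The sort $G$ has arity two and the atom $r(x_1,x_2)$; it admits all tiles at position 1 and $G$ at position 2. An $r$-edge from a tile $t$ refines to $r(x_1,y_1)$ if its target is $G$ or a tile that fits to the right of $t$.

Level $n$ consists of tile objects $u_{n,1},\dots,u_{n,n}$ and one $G$-object adjacent to $u_{n,n}$, where $u_{n+1,i}$ is the child of $u_{n,i}$. The only other possible edges lead from $u_{n,i}$ to $u_{n,i+1}$. Such an edge exists iff the tiles of $u_{n',i}$ and $u_{n',i+1}$ fit whenever $i<n'<n$.

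A tiling of $\mathbb N^2$ thus yields connected levels. Conversely, a component with more than $2j$ objects on level $n$ contains $2j$ consecutive tile objects. On levels $n-j,\dots,n-1$, the ancestors of the first $j$ of them form a correctly tiled square. So the scheme is unbounded iff a tiling exists. ∎

## 7 Conclusion

Over the structures generated by a scheme, recursive refinement is decidable exactly when it creates no arbitrarily large connected sets within a level. The classification uses the fact that a scheme chooses the sorts of children independently of their neighbors. We do not know whether it survives when concept inclusions are fixed together with the scheme. It also remains open to classify schemes of unbounded degree for plain $\mathcal{ALCI}$-ontologies, and to combine generated roles with open ones.

## References

Aubrun, N.; Barbieri, S.; and Moutot, E. 2019. The domino problem is undecidable on surface groups. In *Proc. MFCS*.

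Baader, F.; Horrocks, I.; Lutz, C.; and Sattler, U. 2017. *An Introduction to Description Logic*. Cambridge University Press.

Ballier, A., and Stein, M. 2018. The domino problem on groups of polynomial growth. *Groups Geom. Dyn.* 12.

Barbieri, S., and Sablik, M. 2016. The domino problem for self-similar structures. In *Proc. CiE*.

Bartholdi, L. 2020. Monadic second-order logic and the domino problem on self-similar graphs. arXiv:2011.02735.

Bartholdi, L. 2023. The domino problem for hyperbolic groups. arXiv:2305.06952.

Berger, R. 1966. The undecidability of the domino problem. *Mem. Amer. Math. Soc.* 66.

Finkel, A., and Schnoebelen, P. 2001. Well-structured transition systems everywhere! *Theor. Comput. Sci.* 256.

Hooper, P. K. 1966. The undecidability of the Turing machine immortality problem. *J. Symb. Log.* 31.

Kari, J. 2007. The tiling problem revisited. In *Proc. MCU*.

Knuth, D. E. 1995. Two-way rounding. *SIAM J. Discrete Math.* 8.

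Lutz, C., and Schulze, L. 2023. Description logics with abstraction and refinement. In *Proc. KR*. arXiv:2306.03717.

Lutz, C., and Schulze, L. 2024. Description logics with abstraction and refinement: From ALC to EL. In *Proc. KR*, 542–552.

Lutz, C.; Wolter, F.; and Zakharyaschev, M. 2008. Temporal description logics: A survey. In *Proc. TIME*.

Minsky, M. 1967. *Computation: Finite and Infinite Machines*. Prentice-Hall.

Muller, D. E., and Schupp, P. E. 1985. The theory of ends, pushdown automata, and second-order logic. *Theor. Comput. Sci.* 37.

Rabin, M. O. 1969. Decidability of second-order theories and automata on infinite trees. *Trans. Amer. Math. Soc.* 141.

Rushton, B. 2015. All finite subdivision rules are combinatorially equivalent to three-dimensional subdivision rules. arXiv:1512.00367.

Seese, D. 1991. The structure of the models of decidable monadic theories of graphs. *Ann. Pure Appl. Logic* 53.

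## A Proofs for Section 5.1

**Proof of Lemma 2, Point 1.** Form a directed graph on the patterns of connected sets in $\mathcal S$-structures, with an arc from the pattern of $\pi(X)$ to that of $X$. Every vertex is reachable from the pattern of the root. The out-degree is finite, since arities are bounded and there are finitely many patterns of each size. The graph is infinite because $\mathcal S$ is unbounded. By König's lemma, it has an infinite path without repetitions that starts at the pattern of the root. By locality, we can realize this path as a trunk by choosing sorts level by level.

**Point 2.** A *star* is a set with a distinguished *hub* that is adjacent to all its other objects. The image of a star under $\pi$ is a star. The argument for Point 1, applied to patterns of stars with the hub marked, gives a trunk of stars $(X_n,h_n)$ with $\pi(h_{n+1})=h_n$ and $|X_n|\to\infty$. It remains to make the growth linear.

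The *profile* of an object $u$ in a star with hub $h$ is the pattern of $\{h,u\}$ with $h$ and $u$ marked. It records in particular whether $u=h$. There are finitely many profiles. A star *covers* another if it maps onto it preserving profiles. By the pigeonhole principle and Dickson's lemma, there are $n_1<n_2$ such that $|X_{n_1}|<|X_{n_2}|$ and $X_{n_2}$ covers $X_{n_1}$.

Suppose that a star $Z$ on the last level built so far covers $X_{n_1}$ by a map $g$. Build $n_2-n_1$ further levels as follows. For $u\in Z$ and a sequence $w$ of positions, give the descendant $uw$ the sort of $g(u)w$, and put it into the new trunk iff $g(u)w$ is in the old one. The hubs follow the same positions as before. Other sorts are chosen arbitrarily.

By locality, applied to the hub and $u$, the objects $uw$ and $g(u)w$ have the same profile. So the new sets are stars, and the last one, $Z'$, covers $X_{n_2}$ and hence $X_{n_1}$. Every object of $X_{n_1}$ has a descendant in $X_{n_2}$, and some object has two. Therefore $|Z'|>|Z|$. Starting with $Z=X_{n_1}$ and iterating, we obtain the claim with $p=n_2$. ∎

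## B Proofs for Section 5.3

### B.1 Colors

**Proof of Lemma 4.** Give each object a color and a number in $\{0,\dots,D\}$. The *view* of $u$ consists of its color, its sort, and all triples $(R,\kappa,B)$ such that $u$ has an $R$-successor of color $\kappa$ and sort $B$. Each view is described by an $\mathcal{ALCI}$-concept.

If the coloring is injective on $N[u]$, then the view determines the sorts in $N[u]$ and all edges incident to $u$. It then also determines the number of neighbors of each child of $u$. Call this the number *predicted* for that child, and let views that cannot arise in this way predict $0$. We require that:

- the root has number $0$, and every other object has the number predicted by its parent's view;
- the number of $u$ equals the number of colors, other than its own, in its view.

By induction on the level, the number of $u$ is its true number of neighbors. It sees that many colors other than its own, so the coloring is injective on $N[u]$, and the predictions for its children are correct.

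Conversely, each object has at most $D^2$ other objects within distance two. A greedy coloring is therefore injective on all $N[u]$, and together with the true numbers it satisfies both conditions. ∎

### B.2 The Counter

**Proof of Lemma 5.** Let $\mathcal S$ use $\nu$ role names and put $b=|\Sigma|\cdot2^{\nu(D+1)}$. Each object $u$ has *cells* $(u,0),\dots,(u,D)$. A cell has a digit in $\{0,\dots,b-1\}$ and a carry bit. It may also have a successor and a predecessor, which are cells of objects in $N[u]$. Besides (L), the coloring and agreement on $\tau$, we require the following.

- Successor and predecessor are mutually inverse partial functions.
- Cell $0$ of a leader has carry $1$ and no predecessor. A cell is *used* if it is cell $0$ of a leader or has a predecessor.
- Every object marks at most one child as its *heir*. If $u$ has a used cell and $\tau(u)=0$, then it has an heir $u'$, which is a leader if $u$ is.

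For such $u$ and each used cell $(u,j)$, we further require:

- If $(u,j)$ has no successor, then neither has $(u',j)$. If it has successor $(v,l)$, then $(u',j)$ has a successor $(v',l)$, where $v'$ is an heir whose parent has the color of $v$.
- We have $\mathrm{digit}(u,j)+\mathrm{carry}(u,j)=\mathrm{digit}(u',j)+b\gamma$, where $\gamma$ is the carry of the successor of $(u,j)$, or $0$ if there is none.

By the remark after Lemma 4, the object $v'$ is the heir of $v$.

*Point 1.* The *tape* of level $n$ is the sequence of cells reached from $(\ell_n,0)$ by successors. It has no repetition, since the successor function is injective and the first cell has no predecessor. Hence it is finite. It lies in the component of $\ell_n$, where $\tau$ is constant.

If $\tau(\ell_n)=0$, then the next tape consists of the corresponding cells of the heirs. It has the same length. Its value in base $b$, read with the least significant digit first, is larger by one. This cannot happen on all levels from some point on.

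*Point 2.* Choose a descending path of leaders $\ell_n\in X_n$ and define $\tau$ as stated. Consider a maximal interval $n,\dots,n'$ on which the trunk has constant size $k$. There $\pi$ restricts to bijections between the sets of the trunk, and these map adjacent objects to adjacent objects.

Identify each $X_t$ in the interval with $X_n$. Its pattern is determined by giving, for each object $u$, a sort and, for each role name, a subset of $N[u]\cap X_n$. There are at most $b^k$ possibilities. The patterns are distinct, so $n'-n<b^k$.

Take a depth-first tour of a spanning tree of $X_{n'}$ that starts at $\ell_{n'}$. It makes $2k-1$ visits, at most $D+1$ to each object. Number the visits to each object from $0$, and project the tour to every $X_t$ in the interval. This defines tapes of length $2k-1\geq k$. Write the number $t-n$ on the tape of level $t$. For $t<n'$, let the heirs be the children in $X_{t+1}$, and let the carries be those of adding one. No overflow occurs. Cells outside the tapes receive no pointers, and no update is required on level $n'$, where $\tau=1$. ∎

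### B.3 Soundness

We prove the "only if" direction of Lemma 6. Take a model. For a component $\Gamma$, let $w(\Gamma)$ and $e(\Gamma)$ be the sums of $\mathrm{in}$ and of $e$ over $\Gamma$, and let $\iota(\Gamma)$ be its index. The first coordinate of $w(\Gamma)$ is a natural number $\mu(\Gamma)$, the *mass*. If the mass is zero, then $w(\Gamma)=0$. Otherwise $w(\Gamma)=\mu(\Gamma)\,(1,z(\Gamma))$, where $z(\Gamma)\in U_{\iota(\Gamma)}$ by convexity.

Sum (A4) over the finite set $\Gamma$. The flows cancel, and we obtain

$$\sum_{\Gamma'\text{ child component of }\Gamma}w(\Gamma')=F_{\iota(\Gamma)}\,w(\Gamma)+e(\Gamma).\tag{$*$}$$

*Case 1: some component without a leader has positive mass.* Its child components have no leader either, and by $(*)$ their masses add up to its own. So there is an infinite chain $\Gamma_0,\Gamma_1,\dots$ of such components, each a child component of the previous one, with positive and non-increasing mass.

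From some $t$ on, the mass is constant. Then all other child components of $\Gamma_t$ have mass zero. Since $e(\Gamma_t)=0$, equation $(*)$ gives $z(\Gamma_{t+1})=f(z(\Gamma_t))$ for all large $t$. These points are immortal.

*Case 2: all components without a leader have mass zero.* Let $\Gamma_n$ be the component of $\ell_n$. Write $\mu_n$ for its mass and $e(\Gamma_n)=(\tau_n,e_n)$, where $\tau_n=\tau(\ell_n)$. By $(*)$, we have $\mu_{n+1}=\mu_n+\tau_n$, and so $\mu_n\to\infty$ by Lemma 5. For large $n$, the point $z_n=z(\Gamma_n)$ is defined, and $(*)$ gives $\mu_{n+1}z_{n+1}=\mu_nf(z_n)+e_n$. Hence

$$z_{n+1}-f(z_n)=\frac{e_n-\tau_nf(z_n)}{\mu_{n+1}}\longrightarrow0.$$

The set $U$ is compact and $f$ is continuous on it. So the sequence $(z_n)$ has an accumulation point in $U$, and $f$ maps accumulation points to accumulation points. Each of them is immortal. ∎

### B.4 Completeness

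We use the following case of the two-way rounding theorem (Knuth 1995). Given two linear orders on a finite set $Y$ and $\theta\in[0,1]$, there is $\sigma:Y\to\{0,1\}$ such that

$$\Bigl|\sum_{u\in Z}\sigma(u)-\theta|Z|\Bigr|<1$$

for every initial segment $Z$ of either order. For intervals, the deviation is then less than $2$.

Let $z_0,z_1,\dots$ be an orbit of $f$ with $z_n\in U_{i_n}$. Take the model from Point 2 of Lemma 5 and put $\iota=i_n$ throughout level $n$.

Define sets $Y_n\subseteq X_n$, starting with $Y_0=X_0$. The set $Y_{n+1}$ contains one child in $X_{n+1}$ of each object in $Y_n$. If $\tau(\ell_n)=1$, it contains one further object of $X_{n+1}$. Such an object exists because then $|Y_n|\leq|X_n|<|X_{n+1}|$.

Fix a spanning tree of each $X_n$, rooted at $\ell_n$. Order $Y_n$ in two ways. The first is the preorder of the tree on $X_n$. The second compares the parents $\pi(u)$ in the preorder of the tree on $X_{n-1}$, breaking ties arbitrarily. For $n=0$ there is only one order.

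Put $\mathrm{in}=0$ outside the sets $Y_n$. Apply two-way rounding to each coordinate of $z_n$, measured from the lower left corner of $U_{i_n}$. This assigns corners to the objects of $Y_n$ such that, for every interval $Z$ of either order,

$$\sum_{u\in Z}\mathrm{in}(u)=|Z|\,(1,z_n)+\varepsilon,$$

where $\|\varepsilon\|\leq2$ and the first coordinate of $\varepsilon$ is zero.

For $v\in X_n$, let $T_v$ be the set of objects in the subtree at $v$ of the spanning tree, and put

$$S(v)=\sum_{u\in T_v}\bigl(\mathrm{out}(u)-F_{i_n}\mathrm{in}(u)\bigr).$$

The set $Z=Y_n\cap T_v$ is an interval of the first order on $Y_n$. The set $Z'=Y_{n+1}\cap\pi^{-1}(T_v)$ is an interval of the second order on $Y_{n+1}$. Moreover, $|Z'|-|Z|\in\{0,1\}$. Since $F_{i_n}(1,z_n)=(1,z_{n+1})$, we get

$$S(v)=(|Z'|-|Z|)\,(1,z_{n+1})+\varepsilon'-F_{i_n}\varepsilon.$$

Thus $\|S(v)\|\leq c+2+2c\leq5c$. By its definition, $S(v)$ has entries in $\frac1d\mathbb Z$, and so $S(v)\in V$.

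If $v\neq\ell_n$ has the predecessor $v^*$ in the spanning tree, put $\varphi(v^*,v)=S(v)$ and $\varphi(v,v^*)=-S(v)$. All other flows are zero. Put $e(\ell_n)=S(\ell_n)$. Its first coordinate is $|Y_{n+1}|-|Y_n|=\tau(\ell_n)$, as (A3) demands.

At $v\in X_n$, the right-hand side of (A4) is $S(v)$ minus the values of $S$ at the successors of $v$ in the spanning tree. This equals the left-hand side. Outside the trunk, both sides are zero. We have therefore constructed a model. ∎

## C Proofs for Section 6.1

**Proof of Theorem 5.** For the upper bound, use the mosaics of Section 4, with $k$ the bound for finite structures. Start from the empty set and repeatedly *add* the mosaics that are good in the current set. By induction on the height, every component of a finite model is added. Conversely, unfolding the witnesses of an added mosaic terminates. The test of Lemma 1 thus decides finite satisfiability.

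For the lower bound, delete every sort from which no finite structure can be generated. This leaves the finite structures unchanged. Afterwards, any finite number of initial levels extends to a finite structure. The resulting scheme is unbounded, and it has bounded degree iff its finite structures do. We reduce from halting of two-counter machines.

If the degree is unbounded, use Section 5.2, but allow a leader in the halting state. Such a leader has $\delta=0$ and no leader among its children. In a finite model the chain of leaders ends, so the machine halts. Conversely, represent a halting run as in Lemma 3 and extend the levels used to a finite structure. The counters are empty at the end, so the added objects carry zero vectors.

If the degree is bounded, use Lemma 4, (L), (S1) and (S2), with the same treatment of halting. Let the machine wait for any number of steps before it starts. Every object carries a branch of an instruction, which for a leader is its chosen branch, and adjacent objects agree on it. An object that carries the zero branch for counter $j$ has $\mathrm{in}(u)_j=0$. Using antisymmetric flows in $\{-1,0,1\}^2$, we require

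$$\mathrm{out}(u)-\mathrm{in}(u)=e(u)+\sum_{v\text{ adjacent to }u}\varphi(v,u),$$

where $e(u)=\delta$ for a leader and $e(u)=0$ otherwise.

Suppose that a component without a leader has a non-zero sum of $\mathrm{in}$. Summing the equation shows that one of its child components has the same two properties. This is impossible in a finite model. So all units lie in the components of the leaders, where the sum changes by $\delta$ and zero tests are correct. The leaders thus follow the run of the machine, and this run halts.

Conversely, take the trunk from Point 1 of Lemma 2 and wait until its size exceeds all counter values of the halting run. Keep the leaders and the units in the trunk. In each step, send $\delta$ along a simple path in $X_n$ from the leader to the object that changes. Finally, extend the levels used to a finite structure. ∎

## D Proofs for Section 6.3

**Proof of Theorem 6, undecidability.** Take a role cycle of length $p$ through $(A,R,B)$. It provides sequences $\alpha,\beta$ of $p$ positions, with prescribed sorts along them, such that an $R$-edge from an $A$-object $u$ to a $B$-object $v$ yields an $R$-edge from the $A$-object $u\alpha$ to the $B$-object $v\beta$.

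Given a set of Wang tiles, use concept names $G_0,\dots,G_3$, with indices taken modulo $4$, and let $C_0=G_0$. For even $i$, put $(A_i,R_i,\alpha_i)=(A,R,\alpha)$. For odd $i$, put $(A_i,R_i,\alpha_i)=(B,R^-,\beta)$. We require of every $u$ in $G_i$ that:

- it has sort $A_i$, exactly one tile, and an $R_i$-successor in $G_{i+1}$;
- all its $R_i$-successors in $G_{i+1}$ have a tile that fits to the right of its own;
- its descendants along $\alpha_i$ have the prescribed sorts, and $u\alpha_i$ is in $G_i$ with a tile that fits above its own.

The last condition uses auxiliary concept names along $\alpha_i$. An open model contains a chain $u_0,u_1,\dots$ on level $0$ in which $u_i$ satisfies $G_i$ and has an $R_i$-edge to $u_{i+1}$. The objects $u_i\alpha_i^{\,j}$ then describe a tiling of $\mathbb N^2$.

Conversely, let level $0$ be such a chain of distinct objects, and generate all further levels with the prescribed sorts. Label the objects $u_i\alpha_i^{\,j}$ according to a tiling, and put no others into $G_0,\dots,G_3$. Edges join descendants of $u_i$ and $u_{i'}$ only if $|i-i'|\leq1$. Hence the successors in $G_{i+1}$ of an object in column $i$ lie in column $i+1$, and all conditions hold.

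**Upper bound.** Without role cycles, there is a constant $h$ such that an edge generates edges on at most the next $h$ levels.

A *type* is a Boolean-consistent choice of truth values for the subconcepts of $\mathcal S$, $\mathcal O$ and $C_0$ that satisfies the CIs and contains exactly one sort. A *cone* is a tree of depth at most $h+1$ labeled with types. Each node at depth at most $h$ has as many children as its sort prescribes, and respects the lengths and concept atoms of all applicable concept refinements. For fixed $\mathcal S$, there are exponentially many cones.

An $R$-edge from $u$ to $v$ is *coherent* if, for every subconcept $\exists R.C$ such that $C$ is in the type of $v$, the concept $\exists R.C$ is in the type of $u$, and symmetrically for $R^-$. Here we treat $\forall$ as an abbreviation. An edge is *safe* if it and all edges that it generates are coherent. A cone is *good* in a set of cones if:

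1. the edges among the children of its root that $\mathcal S$ demands by concept refinement are safe;
2. the subtree at each child of its root is the truncation to depth $h$ of a cone in the set;
3. for every $\exists R.C$ in the type of its root, the set contains a cone with $C$ at the root such that an $R$-edge between the two roots is safe.

Delete cones that are not good until a fixed point is reached, and accept iff a remaining cone has $C_0$ at its root. This takes exponential time.

The cones obtained by unfolding the descendants of the objects of an open model are never deleted. Conversely, start with one object on level $0$ and assign it an accepted cone. Create the children of each object and assign them cones by Condition 2. Satisfy each existential restriction by a fresh parentless object on the same level, with a cone from Condition 3. Finally, add all edges demanded by $\mathcal S$.

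By induction on the depth, the descendants of an object down to depth $h+1$ carry the types listed in its cone. Every edge arises from Condition 1 or 3, or is generated from such an edge, and is therefore coherent. By induction on concepts, each object satisfies exactly the subconcepts in its type. The result is an open model that satisfies $\mathcal O$ and has an instance of $C_0$ on level $0$. ∎
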